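\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lam}{\Lambda}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\Ra}{\mathrm{Ra}}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\Nus}{\mathrm{Nu}}

\title{Relaxation-based parameter recovery in infinite dimensions, with automatic excitation for sustained two-dimensional no-slip convection}
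\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martinez, Murri and Whitehead proved that the Relaxation Least Squares (RLS) algorithm recovers the parameters of a finite-dimensional dissipative system, provided that certain conditions on its own output hold at every step. We prove a convergence theorem for RLS, and for a companion Gauss--Newton scheme, for a class of dissipative systems in Hilbert space with finitely many unknown coefficients in the observed equations. The nudging parameter and the update interval are fixed, the initial guess is arbitrary within a known compact convex set, and the only non-degeneracy hypothesis concerns the true solution. We then show that this hypothesis holds automatically for two-dimensional Rayleigh--B\'enard convection in a periodic channel with no-slip walls, unless the velocity tends to zero. For every other solution, time-windowed forms of both schemes recover the Rayleigh number, the Prandtl number, the velocity and the temperature from sufficiently many modes of the velocity alone. The recovery is stable under small observation errors, and for exact data it is exponentially fast whenever the Nusselt number exceeds one. The number of modes is finite but not explicit. The proof rests on a rigidity theorem: on a bounded complete trajectory other than the conduction state, the viscous and buoyancy forces satisfy no linear relation with constant coefficients, modulo pressure, on any time interval.
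\end{abstract}

\section{Introduction}

This article concerns the recovery of the coefficients $\lambda_1,\dots,\lambda_p$ of a dissipative system
\[
\frac{du}{dt}=\sum_{k=1}^p\lambda_kL_ku+F(u)
\]
from a finite-rank projection $I_hu(t)$ of a single solution whose initial value is unknown. Martinez, Murri and Whitehead \cite{MMW} analyzed two algorithms for this task, the \emph{relaxation least squares} (RLS) algorithm of \cite{PWM} and the \emph{relaxation Newton iteration} (RNI) of \cite{CHL}. Each runs a copy of the model that is nudged towards the data, and corrects the parameters of the copy from time to time.

The convergence theorem for RLS, \cite[Theorem 2.2]{MMW}, is finite-dimensional and conditional. It takes as a hypothesis an estimate of the state error by the parameter error. At each step, the iterate must remain admissible, and the nudging parameter must be large compared with the inverse of a Gram matrix. That matrix is built from the nudged solution, so it depends on the nudging parameter and on all earlier steps. One therefore cannot tell from the true solution whether the hypotheses will be met. For two-dimensional Rayleigh--B\'enard convection (RBC), recovery of the Rayleigh and Prandtl numbers is observed numerically in \cite{MMW}, and the proof is left open.

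We improve on this in two steps. The first, Theorem~\ref{thm:general}, is a convergence theorem in a Hilbert space of any dimension, with possibly unbounded $L_k$. The assumed error estimate is replaced by three structural conditions, (A1)--(A3) below, which we verify for both models treated in \cite{MMW}. Nothing is assumed about the iterates. With one sufficiently large nudging parameter and sufficiently fine observations, the error bound contracts by a fixed factor on each late time window in which the \emph{true} solution excites all the parameters. It does not grow on the other windows. The time-windowed versions of the algorithms do not differentiate the data, and they tolerate small bounded observation errors.

The second step, which is the main result, removes the excitation hypothesis for RBC in a periodic channel with no-slip walls (Theorem~\ref{thm:RBC}). Suppose that $(\Pra,\Pra\Ra)$ lies in a known compact convex subset of $(0,\infty)^2$, and that the velocity does not tend to zero. Then the windowed algorithms, given sufficiently many modes of the velocity and no temperature data, recover $\Ra$, $\Pra$ and the full state. No smallness of $\Ra$ and no genericity of the solution are needed. The one remaining condition on the flow cannot be dropped (Remark~\ref{rem:sharp}). The required resolution is uniform over all flows that keep exceeding a given amplitude, but it comes from a compactness argument and we have no formula for it.

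The difficulty is specific to having more than one parameter. To determine a viscosity alone, it is enough that the viscous force be nonzero. To determine two parameters, two forces must be linearly independent, and a lower bound on the size of the flow does not obviously give this. In RBC the energy balance disposes of every linear relation except one, in which buoyancy cancels viscosity exactly and the velocity solves the Euler equations. Such a flow would be a solution at every Prandtl number. Theorem~\ref{thm:rigidity} shows that, among bounded complete trajectories, only the conduction state has this property.

\subsection{Relation to earlier work on continuous data assimilation}

The nudging method for partial differential equations used here is that of Azouani, Olson and Titi \cite{AOT}; an abstract treatment with known parameters is given in \cite{DHPZ}. Farhat, Jolly and Titi \cite{FJT} showed that velocity data suffice to recover the state of two-dimensional RBC when the parameters are known, and our energy estimate for RBC follows their idea. The effect of an incorrect Prandtl number on state recovery is studied in \cite{FGMMW}.

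For the viscosity of the two-dimensional Navier--Stokes equations, Martinez \cite{Mar} proved convergence of an update rule under a non-degeneracy condition at the update times. Biswas and Hudson \cite{BH} gave conditions on the true flow under which finitely many modes determine the viscosity, together with a convergent algorithm. Martinez, Strikwerda and Wan \cite{MSW} recently developed an excitation theory for the same problem. They prove a dichotomy in terms of a functional of the nudged solution and its sensitivity, and they leave the case of several parameters open. Albanez, Benvenutti and Tian \cite{ABT} recover one parameter of the modified Leray-$\alpha$ model. They accept a time window only if a computed signal exceeds a threshold, and they project onto the admissible set. We use both devices. Their theorem assumes that an acceptable window is found at every iteration, and they note that deriving this from the true solution is open for their model.

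For several parameters, Newey, Whitehead and Carlson \cite{NWC} derived Gauss--Newton updates from an asymptotic formula for the sensitivities. Our second scheme is a windowed form of theirs. Newey and Whitehead \cite{NW} justified the asymptotics and analyzed gradient descent in finite dimensions, under assumptions close to our (A1) and (A2); see also \cite{ABH}. We know of no earlier proof that $\Ra$ and $\Pra$ can be recovered together from finitely many velocity modes.

\subsection{Other related approaches}

Convergence under persistent excitation is a classical theme of adaptive estimation. For online estimation in infinite-dimensional systems, under excitation or coercivity hypotheses, see \cite{BSDR,BK,AGKBL,KAN}. Integrating the equation in time to avoid differentiating data is also standard; see for instance \cite{SM}.

The rigidity proof uses a mechanism that goes back to Yudovich \cite{Yud}: along a wall, derivatives of the vorticity of an Euler flow tend to grow in time. Rigidity theorems for \emph{steady} Euler flows can be found in \cite{HN} and, under the no-slip condition, in \cite{WZ}. The flows considered here are time dependent, and we do not use those results.

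\subsection{Outline of the paper}

Section~\ref{sect:general} derives the algorithms and proves the general theorem. Section~\ref{sect:L96} applies it to the two-layer Lorenz 96 model. Section~\ref{sect:RBC} treats convection, and Section~\ref{sect:conc} lists what remains open.

\section{Parameter recovery by relaxation in Hilbert space}\label{sect:general}

\subsection{Standing assumptions}

Let $V\subset H\subset V'$ be real separable Hilbert spaces with dense embeddings. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $H$, $\|\cdot\|$ for the norm of $V$, and $\lb\cdot,\cdot\rb$ for duality pairings. We assume that $|v|\le\|v\|$. The Euclidean norm is also written $|\cdot|$. Given bounded linear maps $L_1,\dots,L_p:V\to V'$ and a map $F:V\to V'$, set
\[
\Phi(v)\xi=\sum_{k=1}^p\xi_kL_kv,\qquad G_\Lam(v)=\Phi(v)\Lam+F(v)\qquad(\xi,\Lam\in\R^p).
\]
The reference state solves
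\begin{equation}\label{eq:ref}
\frac{du}{dt}=G_\Lam(u),\qquad t>0,
\end{equation}
where $\Lam$ belongs to a known compact convex set $\PP\subset\R^p$ of diameter $D$. Solutions are understood in the class $L^2_{loc}([0,\infty);V)\cap H^1_{loc}([0,\infty);V')$, so they are continuous in $H$.

Let $\Pi$ be an orthogonal projection in $H$. Its range is the component of the state that is open to measurement, such as the velocity in RBC. Let $Z\subset\Pi H$ be a Hilbert space of test functions, continuously embedded in $V$, with $|\phi|\le\|\phi\|_Z$. The observation operator $I_h$ is the $H$-orthogonal projection onto a finite-dimensional subspace $H_h\subset Z$, and $h\ge0$ measures its resolution:
\begin{equation}\label{eq:resolution}
|\Pi v-I_hv|\le h\|v\|,\qquad v\in V.
\end{equation}
For $g\in Z'$, and in particular for $g\in V'$, define $I_hg\in H_h$ by $(I_hg,\phi)=\lb g,\phi\rb$ for all $\phi\in H_h$, and put
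\[
|g|_h=\sup\{\lb g,\phi\rb:\ \phi\in H_h,\ \|\phi\|_Z\le1\}.
\]
This is a Euclidean norm of $I_hg$. It satisfies $|g|_h\le\|g\|_{Z'}$, and $|g|_h\le|g|$ if $g\in H$. The data are
\[
y(t)=I_hu(t)+e(t),
\]
where the observation error $e:[0,\infty)\to H_h$ is continuous and unknown.

\begin{quotation}
\noindent\textbf{Problem.} Given $\PP$, the form of \eqref{eq:ref}, and the record $y$ up to the present time, produce estimates of $\Lam$ and of $u(t)$ whose errors vanish as $t\to\infty$, up to the effect of $e$.
\end{quotation}

We assume that there are $t_*,M,\kappa\ge0$, $\nu>0$ and $\ell\ge1$ such that the following hold for all $t\ge t_*$.
\begin{enumerate}
\item[(A1)] For all $\xi\in\R^p$, $\Phi(u(t))\xi\in\Pi H$ and $|\Phi(u(t))\xi|\le M|\xi|$.
\item[(A2)] For all $\Lam'\in\PP$ and $w\in V$,
\[
\lb G_{\Lam'}(u(t)+w)-G_{\Lam'}(u(t)),w\rb\le-\nu\|w\|^2+\kappa|\Pi w|^2.
\]
\item[(A3)] As maps into $Z'$, $F$ and the $L_k$ extend continuously to $H$. For $\xi\in\R^p$ and $w\in H$ with $|w|\le1$,
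\[
\|G_\Lam(u(t)+w)-G_\Lam(u(t))\|_{Z'}\le\ell|w|,\qquad\|\Phi(w)\xi\|_{Z'}\le\ell|w||\xi|.
\]
\end{enumerate}
Thus the unknown coefficients act on the measurable component, the dynamics are contracting up to a term in that component, and the vector field is Lipschitz in a weak norm. None of these conditions involves $I_h$ or the algorithm. We also assume that the nudged system \eqref{eq:nudge} below is globally well posed in the stated class, for all parameters in $\PP$ and initial values in $H$.

The finite-dimensional setting of \cite{MMW} corresponds to $V=H=\R^d$ and $Z=H_h=\Pi H$ with the Euclidean norm. Then $I_h=\Pi$, and we may take $h=0$.

\subsection{Derivation of the algorithms}

Fix an update interval $T>0$, a nudging parameter $\mu>0$ and a threshold $\sigma>0$. Put $t_n=nT$ and $J_n=[t_n,t_{n+1}]$. Starting from any $\tu(0)\in H$ and $\Lam^{(0)}\in\PP$, we solve
\begin{equation}\label{eq:nudge}
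\frac{d\tu}{dt}=G_{\Lam^{(n)}}(\tu)-\mu(I_h\tu-y),\qquad t\in J_n,
\end{equation}
with $\tu$ continuous at each $t_n$.

RLS fits the model, evaluated on $\tu$, to the rate of change of the data. Its residual on $J_n$ is
\begin{equation}\label{eq:RLS}
R_n(\Lam')=I_hG_{\Lam'}(\tu)-\frac{dy}{dt}.
\end{equation}
The second scheme starts from the observation in \cite{NWC} that, for large $\mu$, the derivative of $I_h\tu$ with respect to the parameters is close to $\mu^{-1}I_h\Phi(\tu)$. Linearizing $\mu(I_h\tu-y)$ accordingly gives the residual
\begin{equation}\label{eq:RGN}
R_n(\Lam')=\mu(I_h\tu-y)+I_h\Phi(\tu)(\Lam'-\Lam^{(n)})=I_hG_{\Lam'}(\tu)-\frac{d}{dt}I_h\tu,
\end{equation}
where the second equality follows from \eqref{eq:nudge}. We call this the \emph{relaxation Gauss--Newton} (RGN) scheme. The asymptotic formula only motivates the definition and is not used below.

The residual is measured in one of two seminorms,
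\begin{align}
[g]_n&=\bigg(\frac1T\int_{J_n}\Big|\frac1T\int_{t_n}^tg(s)\,ds\Big|_h^2dt\bigg)^{1/2}&&\text{(windowed)},\label{eq:windowed}\\
[g]_n&=|g(t_{n+1})|_h&&\text{(instantaneous)}.\label{eq:instant}
\end{align}
In \eqref{eq:windowed}, the integral of $dy/dt$ means $y(t)-y(t_n)$, so the data need not be differentiable. We consider three algorithms: windowed RLS, windowed RGN, and instantaneous RLS. The last is considered only for exact data, $e=0$, in which case $y$ is $C^1$ by (A3). Both seminorms satisfy the first of the following bounds, and the windowed one satisfies the second:
\begin{equation}\label{eq:seminorm}
[g]_n\le\sup_{J_n}\|g\|_{Z'},\qquad\Big[\frac{dg}{dt}\Big]_n\le\frac2T\sup_{J_n}|g|.
\end{equation}

Define the \emph{true} and the \emph{computed excitation} on $J_n$ by
\begin{equation}\label{eq:excitation}
\sigma_n=\min_{|\xi|=1}[\Phi(u)\xi]_n,\qquad\ts_n=\min_{|\xi|=1}[\Phi(\tu)\xi]_n.
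\end{equation}
The number $\ts_n^2$ is the smallest eigenvalue of a $p\times p$ Gram matrix available to the user. The number $\sigma_n$ does not depend on $\mu$, $\sigma$, $e$ or the initial guesses. The update rule is
\begin{equation}\label{eq:update}
\Lam^{(n+1)}=
\begin{cases}
\displaystyle\operatorname*{argmin}_{\Lam'\in\PP}\,[R_n(\Lam')]_n&\text{if }\ts_n\ge\sigma,\\[2mm]
\Lam^{(n)}&\text{if }\ts_n<\sigma.
\end{cases}
\end{equation}
In the first case we say that $J_n$ is \emph{accepted}. Then $[R_n(\Lam')]_n^2$ is a strictly convex quadratic function of $\Lam'$, so the minimizer exists and is unique.

In finite dimensions, instantaneous RLS is the algorithm of \cite{MMW} with nudging matrix $\mu I$ and two safeguards: the minimization is over $\PP$, and nearly singular updates are skipped. In the notation of that paper, $\ts_n^{-2}=\|(\widetilde{\mathcal K}^{(n)})^{-1}\|$.

\begin{remark}
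We use RGN in place of the diagonal RNI formula \cite[(2.14)]{MMW}, because that formula, as printed, can amplify the error when there are several parameters. Take $\dot u_k=1-\lambda_ku_k$ for $k=1,2,3$, fully observed, with $u_k=\lambda_k=1$. If each proxy parameter equals $1+\beta$ with $\beta\neq0$ small, the nudged system settles at $\tu_k=(1+\mu)/(1+\mu+\beta)$. Evaluated there, the formula replaces $\beta$ by $\beta(1-2\mu)/(1+\mu)$, which is larger in modulus if $\mu>2$.
\end{remark}

\subsection{Convergence analysis}

Throughout this subsection we suppose that $|e(t)|\le\eps$ for $t\ge t_*$, and we write
\[
w=\tu-u,\qquad W_n=\max_{J_n}|w|,\qquad\mu_*=\min\{\mu,\nu h^{-2}\},\qquad\ell_1=\ell+\frac2T,
\]
with $\mu_*=\mu$ if $h=0$. The first lemma bounds the state error by the parameter error, and the second goes in the opposite direction.

\begin{lemma}\label{lem:state}
If $\mu_*\ge4\kappa$ and $t_n\ge t_*$, then almost everywhere on $J_n$,
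\[
\frac{d}{dt}|w|^2+\nu|w|^2\le\frac{2M^2}{\mu_*}|\Lam^{(n)}-\Lam|^2+\mu\eps^2.
\]
\end{lemma}

\begin{proof}
Subtracting \eqref{eq:ref} from \eqref{eq:nudge} gives
\[
\frac{dw}{dt}=G_{\Lam^{(n)}}(u+w)-G_{\Lam^{(n)}}(u)+\Phi(u)(\Lam^{(n)}-\Lam)-\mu I_hw+\mu e.
\]
We pair with $w$, and use (A1), (A2) and $(e,w)=(e,I_hw)\le\frac12|I_hw|^2+\frac12\eps^2$. This yields
\[
\frac12\frac{d}{dt}|w|^2\le-\nu\|w\|^2+\kappa|\Pi w|^2+M|\Lam^{(n)}-\Lam||\Pi w|-\frac\mu2|I_hw|^2+\frac\mu2\eps^2.
\]
Since $H_h\subset\Pi H$, we have $|I_hw|^2=|\Pi w|^2-|\Pi w-I_hw|^2$. Hence, by \eqref{eq:resolution},
\[
\frac\mu2|I_hw|^2\ge\frac{\mu_*}2|I_hw|^2\ge\frac{\mu_*}2|\Pi w|^2-\frac\nu2\|w\|^2.
\]
Finally, $\kappa\le\mu_*/4$ and $M|\Lam^{(n)}-\Lam||\Pi w|\le\frac{\mu_*}4|\Pi w|^2+\frac{M^2}{\mu_*}|\Lam^{(n)}-\Lam|^2$. The terms in $|\Pi w|^2$ are absorbed, and the claim follows from $|w|\le\|w\|$.
\end{proof}

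\begin{lemma}\label{lem:model}
Suppose that $t_n\ge t_*$ and $W_n\le1$. Then $|\ts_n-\sigma_n|\le\ell W_n$. If $J_n$ is accepted, then
\[
|\Lam^{(n+1)}-\Lam|\le\frac{2\ell_1}{\sigma}(W_n+\eps).
\]
\end{lemma}

\begin{proof}
For $|\xi|=1$, (A3) and \eqref{eq:seminorm} give $[\Phi(\tu)\xi-\Phi(u)\xi]_n=[\Phi(w)\xi]_n\le\ell W_n$. This proves the first claim. By \eqref{eq:ref}, \eqref{eq:RLS} and \eqref{eq:RGN}, the residual at the true parameter is
\[
R_n(\Lam)=I_h\big(G_\Lam(u+w)-G_\Lam(u)\big)-\frac{dq}{dt},
\]
where $q=e$ for RLS and $q=I_hw$ for RGN. For instantaneous RLS, $q=0$. In all three cases, (A3) and \eqref{eq:seminorm} give $[R_n(\Lam)]_n\le\ell_1(W_n+\eps)$. Moreover $R_n(\Lam')-R_n(\Lam)=I_h\Phi(\tu)(\Lam'-\Lam)$. Since $\Lam\in\PP$ competes in \eqref{eq:update},
\[
\sigma|\Lam^{(n+1)}-\Lam|\le[R_n(\Lam^{(n+1)})-R_n(\Lam)]_n\le2[R_n(\Lam)]_n.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
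Let the standing assumptions hold, and let $T>0$ and $0<\sigma\le1$. Suppose that $|e(t)|\le\eps$ for $t\ge t_*$, that
\begin{equation}\label{eq:mu}
\min\{\mu,\nu h^{-2}\}\ge\max\Big\{\nu,\ 4\kappa,\ \frac{160M^2\ell_1^2(1+D^2)}{\nu\sigma^2}\Big\},
\end{equation}
and that
\begin{equation}\label{eq:delta}
\delta:=\frac{4\ell_1^2\mu\eps^2}{\nu\sigma^2}\le1.
\end{equation}
Then, for each of the three algorithms and all $\tu(0)\in H$ and $\Lam^{(0)}\in\PP$, there is $n_0$ such that for all $n\ge n_0$,
\begin{equation}\label{eq:conclusion}
\max_{J_n}|\tu-u|^2\le\max\{\rho^{N_n},\delta\},\qquad|\Lam^{(n)}-\Lam|^2\le20(1+D^2)\max\{\rho^{N_n},\delta\},
\end{equation}
where
\[
\rho=\frac{1+e^{-\nu T}}2<1,\qquad N_n=\#\{j:\ n_0\le j<n,\ \sigma_j\ge2\sigma\}.
\]
In particular, for exact data both errors tend to zero if $\sigma_j\ge2\sigma$ for infinitely many $j$. They do so exponentially in time if these $j$ have positive lower density.
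\end{theorem}

\begin{proof}
Set
\[
s=\frac{\sigma^2}{\ell_1^2}\le1,\qquad\gamma=\frac{s}{80(1+D^2)},\qquad\eta=\frac{\mu\eps^2}{\nu}.
\]
By \eqref{eq:mu} and \eqref{eq:delta}, we have $2M^2/(\nu\mu_*)\le\gamma$, $\eps^2\le\eta$ and $4\eta=\delta s\le s$. For $t_n\ge t_*$ and $t\in J_n$, Lemma~\ref{lem:state} gives
\begin{equation}\label{eq:gronwall}
|w(t)|^2\le e^{-\nu(t-t_n)}|w(t_n)|^2+\big(1-e^{-\nu(t-t_n)}\big)\big(\gamma|\Lam^{(n)}-\Lam|^2+\eta\big).
\end{equation}
All iterates lie in $\PP$, so $\limsup_n|w(t_n)|^2\le\gamma D^2+\eta<s$. Choose $n_0$ with $t_{n_0}\ge t_*$ and $|w(t_{n_0})|^2\le s$, and define
\[
E_n=\max\big\{|w(t_n)|^2,\ 4\gamma|\Lam^{(n)}-\Lam|^2,\ 4\eta\big\}.
\]
Then $E_{n_0}\le s$.

Suppose that $n\ge n_0$ and $E_n\le s$. Since $\gamma|\Lam^{(n)}-\Lam|^2+\eta\le E_n/2$, \eqref{eq:gronwall} implies
\begin{equation}\label{eq:step}
W_n^2\le E_n,\qquad|w(t_{n+1})|^2\le\rho E_n.
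\end{equation}
In particular $W_n\le\sigma/\ell_1\le1$, so Lemma~\ref{lem:model} applies. If $J_n$ is not accepted, the parameter is unchanged and $E_{n+1}\le E_n$. If $J_n$ is accepted, then
\[
4\gamma|\Lam^{(n+1)}-\Lam|^2\le\frac{32\gamma}{s}(W_n^2+\eps^2)\le\frac{32\gamma}{s}\cdot\frac54E_n\le\frac12E_n\le\rho E_n,
\]
and so
\begin{equation}\label{eq:contract}
E_{n+1}\le\max\{\rho E_n,4\eta\}\le E_n.
\end{equation}
By induction, $E_n$ is nonincreasing and at most $s$ for $n\ge n_0$.

If $n\ge n_0$ and $\sigma_n\ge2\sigma$, then $\ts_n\ge2\sigma-\ell W_n\ge\sigma$. Thus $J_n$ is accepted and \eqref{eq:contract} holds. It follows that $E_n\le s\max\{\rho^{N_n},\delta\}$. Now \eqref{eq:conclusion} follows from \eqref{eq:step} and the identity $s/(4\gamma)=20(1+D^2)$.
\end{proof}

\begin{remark}
The theorem imposes no waiting time between updates, and the gaps between excited windows may be unbounded. Its constants do not depend on the rank of $I_h$. This is the purpose of the weak norm $|\cdot|_h$: in an unweighted norm, the Lipschitz constant of $I_hG_\Lam$ would in general grow as $h\to0$.
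\end{remark}

\section{The two-layer Lorenz 96 model}\label{sect:L96}

The finite-dimensional example of \cite{MMW} is
\begin{equation}\label{eq:L96}
\begin{aligned}
\dot u_k&=u_{k-1}(u_{k+1}-u_{k-2})+\sum_{j}\gamma_jv_{k,j}u_k-d_ku_k+f,\\
\dot v_{k,j}&=-d_{k,j}v_{k,j}-\gamma_ju_k^2,
\end{aligned}
\end{equation}
with finitely many indices, $k$ periodic, and known constants $\gamma_j$ and $f$. Write $U=(u,v)\in\R^d$. Let $\Pi=I_h$ be the projection onto all the $u_k$ and some subset of the $v_{k,j}$. The unknown parameters are the damping coefficients of a set $\mathcal I$ of observed coordinates. We assume that all damping coefficients, whether known or ranging over $\PP$, are at least $d_*>0$.

\begin{corollary}\label{cor:L96}
There is $C>0$, depending only on the dimensions, the known coefficients, $\PP$ and $T$, with the following property. If $0<\sigma\le1$, $\mu\ge C\sigma^{-2}$, and
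\[
\min_{i\in\mathcal I}|U_i(t_n)|\ge2\sigma\quad\text{for infinitely many }n,
\]
then instantaneous RLS with exact data recovers the state and the unknown coefficients, from every initial state and every initial guess in $\PP$.
\end{corollary}

\begin{proof}
Write \eqref{eq:L96} as $\dot U=-\mathcal DU+Q(U,U)+\mathbf f$, where $\mathcal D$ is diagonal and $Q(U,U')$ has components
\[
u_{k-1}(u'_{k+1}-u'_{k-2})+\sum_j\gamma_ju_kv'_{k,j}\qquad\text{and}\qquad-\gamma_ju_ku_k'.
\]
Then $(Q(U,U),U)=0$ and $|Q(U,U')|\le c_Q|\Pi U||U'|$ for some constant $c_Q$. The first property gives global existence for \eqref{eq:L96} and for its nudged version, and also $|U(t)|\le R:=1+|\mathbf f|/d_*$ for large $t$. Polarizing it gives
\[
(Q(U+W,U+W)-Q(U,U),W)=-(Q(W,W),U)\le c_QR|\Pi W||W|.
\]
Hence (A2) holds with $\nu=d_*/2$ and $\kappa=c_Q^2R^2/(2d_*)$. The vector $\Phi(U)\xi$ has entries $-\xi_iU_i$ for $i\in\mathcal I$ and zeros elsewhere. So (A1) holds with $M=R$, and $\sigma_n=\min_{i\in\mathcal I}|U_i(t_{n+1})|$. Condition (A3) holds because the vector field is polynomial. Now apply Theorem~\ref{thm:general} with $h=0$ and $\eps=0$.
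\end{proof}

\section{Application to Rayleigh--B\'enard convection}\label{sect:RBC}

Let $\Omega=(\R/\Gamma\mathbb Z)\times(0,1)$, with coordinates $(x,z)$ and any aspect ratio $\Gamma>0$. As in the RLS experiments of \cite{MMW}, time is measured in units of the thermal diffusion time. Writing the temperature as $1-z+\theta$, the equations are
\begin{equation}\label{eq:RBC}
\begin{aligned}
&\partial_tu+u\cdot\nabla u+\nabla p=a\Delta u+b\,\theta\mathbf e_2,\qquad\nabla\cdot u=0,\\
&\partial_t\theta+u\cdot\nabla\theta=\Delta\theta+u_2,\\
&u=0,\quad\theta=0\quad\text{at }z=0,1.
\end{aligned}
\end{equation}
All fields, including the pressure, are periodic in $x$. The unknown parameter is
\[
\Lam=(a,b)=(\Pra,\Pra\Ra)\in\PP,
\]
where $\PP\subset(0,\infty)^2$ is compact and convex. The map $(a,b)\mapsto(\Pra,\Ra)=(a,b/a)$ is Lipschitz on $\PP$, so error bounds for $\Lam$ give error bounds for $\Pra$ and $\Ra$. The state is now denoted by $U=(u,\theta)$, and $U=0$ is the conduction state.

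\subsection{Dissipativity and the standing assumptions}

Let $V_0$ be the space of divergence-free fields in $H^1_0(\Omega)^2$, let $H_0$ be its closure in $L^2$, and let $P$ be the orthogonal projection onto $H_0$. The Stokes operator is $A=-P\Delta$. We take $H=H_0\times L^2$ and $V=V_0\times H_0^1$, with $\|U\|^2=|\nabla u|^2+|\nabla\theta|^2$, where $|\cdot|$ is the $L^2$ norm. The Poincar\'e inequality gives $\pi|U|\le\|U\|$. Only the velocity is measured, so $\Pi U=(u,0)$, and we identify $\Pi H$ with $H_0$. Then
\begin{equation}\label{eq:Phi}
\Phi(U)\xi=-\xi_1Au+\xi_2P(\theta\mathbf e_2).
\end{equation}

Let $Z$ be a Hilbert space that is continuously embedded in $V_0\cap H^3(\Omega)^2$ and dense in $H_0$, with $|\phi|\le\|\phi\|_Z$. Let $\{H_h\}_{0<h\le1}$ be finite-dimensional subspaces of $Z$ satisfying \eqref{eq:resolution} and
\begin{equation}\label{eq:density}
\lim_{h\to0}\ \inf_{\phi'\in H_h}\|\phi-\phi'\|_Z=0\qquad\text{for every }\phi\in Z.
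\end{equation}
The main example is $Z=D(A^{3/2})$, with $H_h$ spanned by the normalized Stokes eigenfunctions $\phi_j$ whose eigenvalues $\beta_j$ are at most $h^{-2}$. In that case $|g|_h^2=\sum_{\beta_j\le h^{-2}}\beta_j^{-3}\lb g,\phi_j\rb^2$.

A constant is called \emph{structural} if it depends only on $\Gamma$, $\PP$, $T$, $Z$ and the family $\{H_h\}$. We first record standard facts about \eqref{eq:RBC}, with the uniformity that we need.

\begin{lemma}\label{lem:regularity}
For $\Lam\in\PP$ and $U(0)\in H$, system \eqref{eq:RBC} has a unique global solution. For $t>0$ it is smooth, and analytic in $t$ with values in $V$. For each $k\ge0$ there is $K_k$, depending only on $k$, $\Gamma$ and $\PP$, such that all space-time derivatives of $U$ of order at most $k$ are bounded by $K_k$ on $\overline\Omega\times[\tau_k,\infty)$. The time $\tau_k$ may depend on the solution.
\end{lemma}

\begin{proof}
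Write \eqref{eq:RBC} as $\dot U+\cA U+\cB(U,U)=\cR U$, where $\cA U=(aAu,-\Delta\theta)$, $\cR U=(bP(\theta\mathbf e_2),u_2)$, and $\cB$ is the advection term. Put $U_j=\partial_t^jU$. Global well-posedness is proved in \cite{FMT} and \cite[Section III.3.5]{Tem}, as is the case $j=0$ of the bound
\begin{equation}\label{eq:absorb}
\|U_j(t)\|^2+\int_t^{t+1}|\cA U_j|^2\,ds\le C_j\qquad\text{for all large }t.
\end{equation}
The constant there is independent of the solution and locally bounded in $(a,b)$. The operator $\cA$ is positive and self-adjoint, and $U\mapsto\cR U-\cB(U,U)$ is a continuous polynomial map from $D(\cA^{3/4})$ to $H$. For such equations, solutions are analytic in $t>0$ with values in $D(\cA^{3/4})$ \cite[Section 3.4]{Hen}.

The higher bounds follow by the usual induction. Suppose that \eqref{eq:absorb} holds for all indices less than $j$. We have
\[
\dot U_j+\cA U_j+\cB(U,U_j)+\cB(U_j,U)-\cR U_j=g_j:=-\sum_{0<i<j}\binom ji\cB(U_i,U_{j-i}).
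\]
The inequality $|\cB(X,Y)|\le C\|X\|\|Y\|^{1/2}|\cA Y|^{1/2}$ and the equation for $U_{j-1}$ bound $\int_t^{t+1}(|U_j|^2+|g_j|^2)\,ds$. Pairing with $U_j$ and with $\cA U_j$ gives, for large $t$,
\begin{align*}
\frac{d}{dt}|U_j|^2+c\|U_j\|^2&\le C|U_j|^2+|g_j|^2,\\
\frac{d}{dt}|\cA^{1/2}U_j|^2+|\cA U_j|^2&\le C(1+|\cA U|)|\cA^{1/2}U_j|^2+C|g_j|^2.
\end{align*}
Two applications of the uniform Gronwall lemma give \eqref{eq:absorb} for $j$. Next, regard the equation for $U_j$ as a stationary problem in which $\dot U_j=U_{j+1}$ is a source. The inequality for $\cB$ bounds each $U_j$ in $H^2$, by induction on $j$. For $m\ge2$, advection maps $H^m\times H^m$ to $H^{m-1}$. Regularity for the Stokes and Dirichlet problems therefore turns $H^m$ bounds on all the $U_j$ into $H^{m+1}$ bounds. All constants are uniform over $\PP$, and Sobolev embedding finishes the proof.
\end{proof}

\begin{lemma}\label{lem:assumptions}
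Every solution of \eqref{eq:RBC} with $\Lam\in\PP$ satisfies the standing assumptions, with structural constants $M,\nu,\kappa,\ell$. Only $t_*$ depends on the solution.
\end{lemma}

\begin{proof}
The nudged system differs from \eqref{eq:RBC} by a bounded linear term and a continuous force. It is globally well posed by the same Galerkin argument; compare \cite{FJT}. By Lemma~\ref{lem:regularity}, there are $t_*$ and a structural $K$ such that $U$, $\nabla U$ and $\Delta u$ are pointwise bounded by $K$ for $t\ge t_*$. With \eqref{eq:Phi}, this gives (A1).

For $W=(w,\chi)\in V$ and $\Lam'=(a',b')\in\PP$, the cancellation in the advection terms gives
\begin{align*}
&\lb G_{\Lam'}(U+W)-G_{\Lam'}(U),W\rb\\
&\qquad=-a'|\nabla w|^2-|\nabla\chi|^2+(b'+1)(\chi,w_2)-(w\cdot\nabla u,w)-(w\cdot\nabla\theta,\chi)\\
&\qquad\le-a'|\nabla w|^2-\tfrac12|\nabla\chi|^2+\big(K+\tfrac12(b'+1+K)^2\big)|w|^2.
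\end{align*}
This is (A2), since $\PP$ is a compact subset of $(0,\infty)^2$.

For $\phi\in Z$ and any $U'=(u',\theta')\in V$, integration by parts gives
\[
\lb\Phi(U')\xi,\phi\rb=\xi_1(u',\Delta\phi)+\xi_2(\theta'\mathbf e_2,\phi),\qquad\lb F(U'),\phi\rb=\int_\Omega(u'\otimes u'):\nabla\phi.
\]
Since $|\Delta\phi|+\|\nabla\phi\|_{L^\infty}\le C\|\phi\|_Z$, these formulas extend continuously to $U'\in H$ and give (A3).
\end{proof}

\subsection{Rigidity of flows without excitation}

We use the following unique continuation theorem \cite{Aro}. Let $X$ be a smooth $\R^k$-valued function on a connected open subset of $\R^2$, and suppose that pointwise
\begin{equation}\label{eq:UC}
|\Delta X|\le C(|X|+|\nabla X|).
\end{equation}
If $X$ vanishes on a nonempty open subset, then it vanishes identically. (The vector-valued case is obtained by summing the scalar Carleman inequality over the components.)

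\begin{theorem}\label{thm:rigidity}
Let $a,b>0$, and let $U=(u,\theta)$ be a smooth solution of \eqref{eq:RBC} on $\overline\Omega\times\R$ that is bounded together with each of its derivatives. Suppose that for some $\xi\in\R^2\setminus\{0\}$,
\begin{equation}\label{eq:degenerate}
-\xi_1Au(t)+\xi_2P(\theta(t)\mathbf e_2)=0
\end{equation}
for all $t$ in an interval of positive length. Then $U\equiv0$.
\end{theorem}

\begin{proof}
It suffices to show that $u\equiv0$. Indeed, $\theta$ is then a solution of the Dirichlet heat equation that is bounded for all $t\in\R$, and so it vanishes.

\medskip\noindent\emph{Step 1: reduction to an Euler flow.}
By analyticity in time, \eqref{eq:degenerate} holds for all $t\in\R$. If $\xi_2=0$, then $Au=0$ and we are done. Otherwise, substituting \eqref{eq:degenerate} into the momentum equation gives
\[
\partial_tu+P(u\cdot\nabla u)=-cAu,\qquad c=a-b\xi_1/\xi_2,
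\]
and hence $\frac{d}{dt}|u|^2=-2c|\nabla u|^2$. Let $s<t$. If $c>0$, then $|u(t)|\le e^{-c\pi^2(t-s)}|u(s)|$, and we let $s\to-\infty$. If $c<0$, then $|u(s)|\le e^{-|c|\pi^2(t-s)}|u(t)|$, and we let $t\to\infty$. In both cases $u\equiv0$.

There remains the case $c=0$, in which
\begin{equation}\label{eq:split}
\partial_tu+P(u\cdot\nabla u)=0,\qquad Au=\Ra\,P(\theta\mathbf e_2).
\end{equation}
Let $\psi(x,z,t)=\int_0^zu_1(x,z',t)\,dz'$ and $\zeta=\Delta\psi$. Then $\psi$ is periodic in $x$, $u=(\psi_z,-\psi_x)$, and $\psi=\psi_z=0$ at $z=0$. Taking the curl of both equations in \eqref{eq:split}, and rewriting the temperature equation, we get
\begin{align}
\zeta_t+\psi_z\zeta_x-\psi_x\zeta_z&=0,\label{eq:euler}\\
\Delta\zeta&=\Ra\,\theta_x,\label{eq:stokes}\\
\theta_t+\psi_z\theta_x+(1-\theta_z)\psi_x&=\Delta\theta.\label{eq:heat}
\end{align}

\medskip\noindent\emph{Step 2: the flow is a shear flow to infinite order at the wall.}
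Let $\psi_j(x,t)$ and $\zeta_j(x,t)$ be the coefficients of $z^j$ in the Taylor expansions of $\psi$ and $\zeta$ at $z=0$. No convergence of these expansions is needed. Each coefficient is a bounded function, and
\begin{equation}\label{eq:coeff}
\psi_0=\psi_1=0,\qquad\zeta_j=(j+2)(j+1)\psi_{j+2}+\partial_x^2\psi_j.
\end{equation}
We claim that $\partial_x\psi_j\equiv0$ for every $j$.

Suppose not. Let $r$ be the least index with $\partial_x\psi_r\not\equiv0$, and let $m$ be the least index with $\psi_m\not\equiv0$, both as functions of $(x,t)$. Then $2\le m\le r$, and
\begin{align*}
\psi_z&=m\psi_mz^{m-1}+O(z^m),&\zeta_x&=r(r-1)(\partial_x\psi_r)z^{r-2}+O(z^{r-1}),\\
\psi_x&=(\partial_x\psi_r)z^r+O(z^{r+1}),&\zeta_z&=m(m-1)(m-2)\psi_mz^{m-3}+O(z^{m-2}).
\end{align*}
The leading term of $\zeta_z$ is absent when $m=2$. Therefore
\[
\psi_z\zeta_x-\psi_x\zeta_z=c_{m,r}\,\psi_m(\partial_x\psi_r)\,z^{m+r-3}+O(z^{m+r-2}),
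\]
where $c_{m,r}=m\big(r(r-1)-(m-1)(m-2)\big)>0$. Comparing coefficients in \eqref{eq:euler} gives
\begin{equation}\label{eq:growth}
\partial_t\zeta_j=0\quad(0\le j\le m+r-4),\qquad\partial_t\zeta_{m+r-3}=-c_{m,r}\,\psi_m\partial_x\psi_r.
\end{equation}
By \eqref{eq:coeff} and induction, the first set of equations gives $\partial_t\psi_j=0$ for all $j\le m+r-2$. This range contains both $m$ and $r$. The right-hand side of the last equation in \eqref{eq:growth} is thus independent of $t$. Since $\zeta_{m+r-3}$ is bounded in time, it follows that
\[
\psi_m\,\partial_x\psi_r\equiv0.
\]
If $r=m$, then $\psi_m^2$ is independent of $x$, and by continuity so is $\psi_m$. If $r>m$, then $\psi_m$ is independent of both $x$ and $t$, so it is a nonzero constant. In either case $\partial_x\psi_r\equiv0$. This contradiction proves the claim.

\medskip\noindent\emph{Step 3: an elliptic system at each fixed time.}
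Set
\[
\varphi=\psi_x,\qquad\omega=\zeta_x,\qquad\vartheta=\theta_x.
\]
The definition of $\zeta$, together with \eqref{eq:stokes} and \eqref{eq:heat}, gives
\begin{equation}\label{eq:system}
\Delta\varphi=\omega,\qquad\Delta\omega=\Ra\,\vartheta_x,\qquad\Delta\vartheta=\vartheta_t+\partial_x\big(\psi_z\vartheta+(1-\theta_z)\varphi\big).
\end{equation}
The Euler equation allows us to eliminate $\vartheta_t$. By \eqref{eq:stokes}, \eqref{eq:euler} and the first two equations in \eqref{eq:system},
\begin{align*}
\Ra\,\vartheta_t=\Delta\zeta_t&=\Delta(\zeta_z\varphi-\psi_z\omega)\\
&=(\Delta\zeta_z)\varphi+2\nabla\zeta_z\cdot\nabla\varphi-2\nabla\psi_z\cdot\nabla\omega-\Ra\,\psi_z\vartheta_x.
\end{align*}
Here the terms $\zeta_z\Delta\varphi$ and $(\Delta\psi_z)\omega$ have cancelled. The right-hand side is linear in $X=(\varphi,\omega,\vartheta)$ and $\nabla X$, with bounded coefficients. Hence, at each fixed time, $X$ satisfies \eqref{eq:UC} in $\R\times(0,1)$.

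\medskip\noindent\emph{Step 4: unique continuation from the wall.}
Fix $t$. By Step 2, $\varphi$ and all its spatial derivatives vanish at $z=0$. The same is then true of $\omega=\Delta\varphi$ and of $\vartheta_x=\Ra^{-1}\Delta\omega$. So, for each $j\ge0$, $\partial_z^j\vartheta(x,0)$ is independent of $x$. It is also the $x$-derivative of the periodic function $\partial_z^j\theta(x,0)$, and therefore it is zero. Thus $X$ vanishes to infinite order at $z=0$.

The extension of $X$ by zero to $\R\times(-1,1)$ is consequently smooth, and it satisfies \eqref{eq:UC}. By unique continuation, $X=0$. In particular $u_2=-\varphi=0$. Pairing the second equation in \eqref{eq:split} with $u$ gives $|\nabla u|^2=\Ra\,(\theta,u_2)=0$. Since $t$ was arbitrary, $u\equiv0$.
\end{proof}

\subsection{Convergence analysis of RLS and RGN}

From now on $[\cdot]_n$ is the windowed seminorm \eqref{eq:windowed}. Rigidity and compactness turn a lower bound on the kinetic energy into a lower bound on the excitation.

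\begin{lemma}\label{lem:excitation}
For every $\alpha>0$ there is $\sigma_0\in(0,1]$, depending only on $\alpha$ and the structural data, with the following property. For every $\Lam\in\PP$ and every solution of \eqref{eq:RBC}, there is $n_1$ such that
\[
n\ge n_1,\quad h\le\sigma_0,\quad\max_{J_n}|u|\ge\alpha\qquad\Longrightarrow\qquad\sigma_n\ge2\sigma_0.
\]
\end{lemma}

\begin{proof}
Suppose that the statement fails for $\sigma_0=1/j$, for every $j\ge1$. Then there are parameters $\Lam_j\in\PP$, corresponding solutions $U^j=(u^j,\theta^j)$, indices $n_j$, resolutions $h_j\le1/j$ and unit vectors $\xi^j$ such that
\[
\max_{J_{n_j}}|u^j|\ge\alpha,\qquad[\Phi(U^j)\xi^j]_{n_j}<\frac2j,
\]
where the seminorm is taken with $h=h_j$. Once $U^j$ is chosen, $n_j$ can be taken as large as we wish. We take it so large that $t_{n_j}-j$ exceeds the times $\tau_0,\dots,\tau_j$ that Lemma~\ref{lem:regularity} assigns to $U^j$.

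Let $\hat U^j(t)=U^j(t_{n_j}+t)$. For $k\le j$, the derivatives of $\hat U^j$ of order at most $k$ are bounded by $K_k$ on $\overline\Omega\times[-j,\infty)$. By the Arzel\`a--Ascoli theorem, along a subsequence, $\Lam_j\to\Lam\in\PP$, $\xi^j\to\xi$ with $|\xi|=1$, and $\hat U^j\to U$ with all derivatives, uniformly on compact subsets of $\overline\Omega\times\R$. The limit solves \eqref{eq:RBC} with parameter $\Lam$ for all $t\in\R$. It is bounded together with each of its derivatives, and $\max_{[0,T]}|u|\ge\alpha$.

Let $\phi\in Z$. By \eqref{eq:density}, there are $\phi^j\in H_{h_j}$ with $\phi^j\to\phi$ in $Z$. The definitions of $|\cdot|_h$ and $[\cdot]_n$ give
\[
\frac1{T^3}\int_0^T\Big(\int_0^t\big(\Phi(\hat U^j(s))\xi^j,\phi^j\big)\,ds\Big)^2dt\le\frac4{j^2}\|\phi^j\|_Z^2.
\]
In the limit, $\int_0^t(\Phi(U(s))\xi,\phi)\,ds=0$ for all $t\in[0,T]$. Differentiating in $t$ and using the density of $Z$ in $H_0$, we get $\Phi(U)\xi=0$ on $[0,T]$. Theorem~\ref{thm:rigidity} now gives $U\equiv0$, which contradicts $\max_{[0,T]}|u|\ge\alpha$.
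\end{proof}

To state the main result, write $\tilde U$ for the solution of the nudged system \eqref{eq:nudge}, in which only the velocity is nudged, and set
\[
\mathcal E_n=|\Lam^{(n)}-\Lam|+\max_{J_n}|\tilde U-U|.
\]
This controls the errors in $\Pra$ and $\Ra$, and the $L^2$ errors in the velocity and the temperature.

\begin{theorem}\label{thm:RBC}
Fix $\Gamma,T>0$, a compact convex set $\PP\subset(0,\infty)^2$, and $Z$ and $\{H_h\}$ as above. There is a structural constant $C_0\ge1$ with the following property. Let $\alpha>0$, let $\sigma_0(\alpha)$ be given by Lemma~\ref{lem:excitation}, and suppose that
\begin{equation}\label{eq:tuning}
0<\sigma\le\sigma_0(\alpha),\qquad\min\{\mu,h^{-2}\}\ge C_0\sigma^{-2}.
\end{equation}
Let $U$ be any solution of \eqref{eq:RBC} with $\Lam\in\PP$ and $U(0)\in H$. Run windowed RLS or windowed RGN on the velocity data $y=I_hu+e$, from any $\tilde U(0)\in H$ and $\Lam^{(0)}\in\PP$.
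\begin{enumerate}
\item[(i)] Suppose that $\limsup_{t\to\infty}|u(t)|>\alpha$. If $e(t)\to0$, and in particular if the data are exact, then $\mathcal E_n\to0$. More generally, with $\bar\eps=\limsup_{t\to\infty}|e(t)|$,
\[
\limsup_{n\to\infty}\mathcal E_n\le\frac{C_0\sqrt\mu}{\sigma}\,\bar\eps
\]
whenever the right-hand side is less than $1$.
\item[(ii)] Suppose that $e=0$ and $\liminf_{t\to\infty}\frac1t\int_0^t|u(s)|\,ds\ge2\alpha$. Then
\[
\mathcal E_n\le C_0\exp(-\alpha t_n/C_0)\qquad\text{for all large }n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:assumptions}, the standing assumptions hold with structural constants. Since $\sigma\le1$, condition \eqref{eq:tuning} implies \eqref{eq:mu} if $C_0$ is a large enough structural constant. It also implies $h\le\sigma\le\sigma_0$. Let
\[
S=\{n:\ \max_{J_n}|u|\ge\alpha\}.
\]
By Lemma~\ref{lem:excitation}, $\sigma_n\ge2\sigma$ for all but finitely many $n\in S$. Put $C_1=1+\sqrt{20(1+D^2)}$, and take $C_0\ge2\ell_1C_1/\sqrt\nu$.

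In case (i), $S$ is infinite. For $\eps$ slightly larger than $\bar\eps$, condition \eqref{eq:delta} holds, and we may increase $t_*$ so that $|e(t)|\le\eps$ for $t\ge t_*$. Theorem~\ref{thm:general} applies with $N_n\to\infty$, and gives
\[
\limsup_{n\to\infty}\mathcal E_n\le C_1\sqrt\delta\le C_0\sqrt\mu\,\eps/\sigma.
\]
Now let $\eps\downarrow\bar\eps$.

In case (ii), let $K$ be a structural bound for $|U(t)|$ at large times. Then
\[
\frac1{t_n}\int_0^{t_n}|u|\,ds\le\alpha+\frac Kn\,\#\{j\in S:\ j<n\}+o(1).
\]
So $S$ has lower density at least $\alpha/K$, and $N_n\ge\alpha n/(2K)$ for large $n$. Theorem~\ref{thm:general} with $\eps=0$ gives $\mathcal E_n\le C_1\rho^{\alpha n/(4K)}$ for large $n$. This is the claim, provided that $C_0\ge\max\{C_1,4KT/|\log\rho|\}$.
\end{proof}

The tuning can be reduced to the single choice of $h$. Define the (lower) Nusselt number of a solution by
\[
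\Nus=1+\liminf_{t\to\infty}\frac1{\Gamma t}\int_0^t\int_\Omega u_2\theta\,dx\,dz\,ds.
\]

\begin{corollary}\label{cor:RBC}
Let $U$ be a solution of \eqref{eq:RBC} with $\Lam\in\PP$ whose velocity does not tend to zero in $L^2$. Then for all sufficiently small $h$, windowed RLS and windowed RGN with $\mu=h^{-2}$, $\sigma=h^{1/2}$ and exact velocity data satisfy $\mathcal E_n\to0$, for all $\tilde U(0)\in H$ and $\Lam^{(0)}\in\PP$. If $\Nus>1$, the convergence is exponential in time for all $h$ below a threshold that depends only on the structural data and on a positive lower bound for $\Nus-1$.
\end{corollary}

\begin{proof}
With these choices, \eqref{eq:tuning} holds as soon as $h\le\min\{\sigma_0(\alpha)^2,1/C_0\}$. For the first claim, take any $\alpha$ with $0<\alpha<\limsup_{t\to\infty}|u(t)|$ and apply Theorem~\ref{thm:RBC}(i). For the second, note that $(u_2,\theta)\le K|u|$ at large times. Hence Theorem~\ref{thm:RBC}(ii) applies with any $\alpha\le\Gamma(\Nus-1)/(2K)$.
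\end{proof}

\begin{remark}\label{rem:sharp}
The condition that the velocity does not tend to zero cannot be removed, whatever the algorithm. The conduction state solves \eqref{eq:RBC} for every $\Lam$ and produces the record $y\equiv0$. Moreover, if $U$ is any solution with $|u(t)|\to0$, then $e=-I_hu$ is an observation error that tends to zero, and it produces the same record $y\equiv0$. That record carries no information about $\Lam$. So, when vanishing observation errors are allowed, each solution either is covered by Theorem~\ref{thm:RBC}(i) for some $\alpha>0$, or can generate data that are consistent with every parameter value.
\end{remark}

\section{Conclusions}\label{sect:conc}

Under the structural conditions (A1)--(A3), RLS and its Gauss--Newton companion converge in any dimension, with a fixed nudging parameter and under an excitation condition on the true solution alone. For two-dimensional no-slip convection in a periodic channel, that condition holds for every solution whose velocity does not decay. Sufficiently many velocity modes then determine the Rayleigh number, the Prandtl number and the state, and the windowed algorithms compute them as the data arrive.

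Three questions remain open. First, $\sigma_0(\alpha)$ is not explicit, and a bound on the number of modes in terms of $\Ra$ and $\Pra$ would require a quantitative form of Theorem~\ref{thm:rigidity}. Second, Step 2 of the rigidity proof uses the no-slip condition, so it does not cover stress-free walls. Third, the computations in \cite{MMW} use instantaneous updates in the $L^2$ norm of the vorticity, whereas Theorem~\ref{thm:RBC} uses windows, of any fixed length, and a weaker norm. Theorem~\ref{thm:general} covers instantaneous RLS for convection in that weaker norm whenever the true flow is excited at the update times. We have not shown that this instantaneous form of excitation is automatic.

\end{document}
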